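# How Many Blocks Does Block-Markov Coding Need for a State-Dependent MAC?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zaidi, Piantanida and Shamai found the capacity region of the multiaccess channel with degraded message sets whose states are known noncausally to the encoder that sends both messages and strictly causally to the other. Their schemes let the number $B$ of blocks tend to infinity. For finite alphabets, we determine the capacity region of all codes with $B$ blocks, whose lengths may be unequal and chosen adaptively. The least number of blocks that attains the largest individual rate is always one, two or infinity. When one block is not enough, we bound the loss in that rate from below by a second difference of the single-letter capacity formula, and the bound has the right order under a doubling condition. At a nondegenerate quadratic optimum the loss is asymptotic to an explicit constant over $B^2$. At any positive common rate it is at most exponentially small. One family of binary-input channels exhibits losses of order $1/B$, $1/(B\log B)$ and $1/B^2$, as well as exponential decay. Finally, the factor $(B-1)/B$ of the Wyner-Ziv type scheme cannot be improved uniformly over channels, for any $B$.

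## I. Introduction

Lapidoth and Steinberg [1] showed that strictly causal states can enlarge the capacity region of a multiaccess channel (MAC), because the encoders can describe past states to the decoder. Li, Simeone and Yener [2] developed this idea using noisy network coding [3]. Somekh-Baruch, Shamai and Verdú [4] found the capacity region of the MAC with degraded message sets in which only the encoder that sends both messages knows the states, noncausally. Zaidi, Piantanida and Shamai [5], [6] found the region when the other encoder also learns the states, strictly causally. They showed that noisy network coding and Wyner-Ziv binning both attain it, and that the compression indices may be decoded uniquely. The last fact rests on an inequality that is implicit in their converse.

Like compress-and-forward [7], both schemes of [5] use $B$ blocks and let $B\to\infty$. The Wyner-Ziv type scheme delivers a fraction $(B-1)/B$ of the rates. Work on relay networks has compared message lengths, decoding orders and boundary effects for particular schemes [8]–[10]. We know of no converse for this MAC that quantifies what a finite number $B\ge2$ of blocks must cost. The closest results in spirit concern interactive source coding. Ma and Ishwar [11] characterized the limit of infinitely many messages, and Braverman, Garg, Pankratov and Weinstein [12] showed that the $r$-round information cost of AND approaches its limit as $\Theta(1/r^2)$.

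In this paper, we determine the cost of finitely many blocks in the finite-alphabet model of [5]. The implicit inequality of [5] splits into $B$ stronger inequalities, one for each block, and these characterize the capacity region (Theorem 1). The region of [4] is the case $B=1$, and that of [5] is the limit. We then show that if finitely many blocks attain the largest individual rate, two do (Theorem 2). Theorems 3–5 treat the speed of convergence in $B$. Theorem 6 evaluates it for a family of channels, and Theorem 7 shows that $(B-1)/B$ is the exact worst-case factor.

## II. System Model and Definitions

The channel $W_{Y|X_1,X_2,S}$ is memoryless, the states are i.i.d. with law $Q_S$, and all alphabets are finite. The common message $W_c$ and the individual message $W_1$ are uniform and independent of each other and of the states. Encoder 1 sends $X_1^n=\phi_1(W_c,W_1,S^n)$. The decoder estimates both messages from $Y^n$. Logarithms are to base 2, $h$ is the binary entropy function, and $p*u=p(1-u)+u(1-p)$.

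In [5], Encoder 2 may send any function of $(W_c,S^{i-1})$ at time $i$. We limit only how often it consults the past states.

**Definition 1.** A code is a *$B$-block code* if there are times $0=t_0\le t_1\le\dots\le t_B=n$ such that, for each $b$, the time $t_b$ and the inputs $X_{2,i}$, $t_{b-1}<i\le t_b$, are functions of $(W_c,S^{t_{b-1}})$.

Encoder 1 and the decoder are unrestricted. Both schemes of [5] are $B$-block codes with equal, fixed block lengths. The *$B$-block capacity region* is the closure of the set of rate pairs $(R_c,R_1)$ achieved by $B$-block codes with vanishing average error probability as $n\to\infty$.

Let $\mathcal P$ be the set of measures $Q_SP_{X_2}P_{U,V,X_1|S,X_2}W_{Y|X_1,X_2,S}$ with finite $U$ and $V$. The *triple* $(r,c,d)$ of a measure is

$$
\begin{aligned}
r&=I(U;Y|V,X_2)-I(U;S|V,X_2),\\
c&=I(V,X_2;Y)-I(V,X_2;S),\\
d&=I(V;S|X_2)-I(V;Y|X_2).
\end{aligned}
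$$

We write $\alpha=I(X_2;Y)=c+d$. Thus $d$ is the Wyner-Ziv rate of the state description, and $c$ is what remains of $\alpha$ after paying for it.

By [5, Theorems 1 and 3], the capacity region $\mathcal C$ with no limit on the number of blocks consists of the nonnegative pairs such that

$$R_1\le r,\qquad R_c+R_1\le r+c\tag{1}$$

for some measure in $\mathcal P$ with $c\ge0$. The condition $c\ge0$ is the implicit inequality mentioned above.

## III. Discrete Memoryless Case

### A. Capacity Region

A *plan* consists of a probability vector $(\tau_1,\dots,\tau_B)$ and measures $P_1,\dots,P_B\in\mathcal P$ whose triples satisfy

$$\tau_kd_k\le\sum_{b>k}\tau_bc_b,\qquad k=1,\dots,B.\tag{2}$$

Define $\mathcal C_B$ to be the set of nonnegative pairs such that, for some plan,

$$R_c\le\sum_b\tau_bc_b,\qquad R_1\le\sum_b\tau_br_b.$$

Put $q_k=\sum_{b\ge k}\tau_bc_b$ and $q_{B+1}=0$. Condition (2) has the two equivalent forms

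$$q_{k+1}\ge\tau_kd_k,\qquad q_k\ge\tau_k\alpha_k.\tag{3}$$

In particular, every $q_k$ is nonnegative.

**Proposition 1.**

1. Every triple is attained with $|\mathcal V|\le|\mathcal S||\mathcal X_1|+1$ and $|\mathcal U|\le|\mathcal S||\mathcal X_1|$. Hence the set of triples is compact.
2. For any convex combination of triples, some triple has the same $r$ and at least the same $c$.
3. If $(r,c,d)$ is a triple and $\theta\in[0,1]$, then so are
$$(0,c,d),\quad(0,\alpha,0),\quad(r-d,\alpha,0),\quad(0,c+r,d-r),\quad(\theta r,\alpha-\theta d,\theta d).$$

**Proof:** For 1), apply the support lemma [13, Appendix C] to $V$ separately for each $x_2$. Preserve $P_{S,X_1|x_2}$, the difference $H(S|V,x_2)-H(Y|V,x_2)$, and the contribution of $x_2$ to $r$. Then apply it to $U$ for each $(v,x_2)$, preserving $P_{S,X_1|v,x_2}$ and $H(S|U,v,x_2)-H(Y|U,v,x_2)$.

For 2), include a time-sharing variable $T$ in $V$. This averages $r$ and adds $I(T;Y)$ to the average of $c$.

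For 3), respectively drop $U$, drop $(U,V)$, move $V$ into $U$, move $U$ into $V$, and erase $(U,V)$ independently with probability $1-\theta$. $\square$

**Theorem 1.** For every $B\ge1$, the $B$-block capacity region is $\mathcal C_B$.

*Remark 1.* The code within each block uses the Gel'fand-Pinsker and Wyner-Ziv binning of [5]. The converse starts from the auxiliary variables of [6]. Its new step is to start the telescoping sum at a block boundary, where the input of Encoder 2 is already determined for a whole block.

**Proof of Achievability:** Fix a plan and $\theta\in(0,1)$. Discard empty blocks, and drop $U$ wherever $r_b<0$. Block $b$ has length $\ell=n\tau_b$; rounding costs $O(1)$ symbols and bits and is ignored.

*Rate Allocation:* Put $\sigma_b=\tau_b(\alpha_b+(-d_b)^+)$ and $\nu_b=\tau_bd_b^+$, so that $\sigma_b-\nu_b=\tau_bc_b$. Since $q_{k+1}\ge\nu_k$,

$$\sum_{b\ge k}\nu_b\le\sum_{b>k}\sigma_b,\qquad k=1,\dots,B.\tag{4}$$

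Block $b$ will carry $n\theta\sigma_b$ *shared bits*, which both encoders know at its start, and $n\theta^3\tau_br_b$ bits of $W_1$. It will produce a state description of $n\theta\nu_b$ bits.

By (4), $\nu_B=0$. For $k=B-1,\dots,1$, assign the description of block $k$ to unassigned shared bits of later blocks, which (4) permits. The remaining $n\theta q_1$ shared bits carry $W_c$.

Each block sends an index $m$, made of shared bits, at rate $\theta\alpha_b$. It also sends an index $w$, as follows.

- If $d_b>0$, replace $P_b$ by its erased version with triple $(\theta^2r_b,\alpha_b-\theta^2d_b,\theta^2d_b)$. The index $w$ holds the bits of $W_1$.
- If $d_b\le0$, move $V$ into $U$, which gives the triple $(r_b-d_b,\alpha_b,0)$. The index $w$ holds the bits of $W_1$ and the remaining shared bits, so its rate is $\theta^3r_b+\theta|d_b|$. The $V$ layer below is omitted.

In both cases the rates of $m$ and $w$ are each either zero or strictly below, respectively, the $\alpha$ and the $r$ of the new measure.

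*Codebook Generation:* Fix a small $\delta>0$. Independently for each block, use its new measure to draw the following.

1. Codewords $\mathbf x_2(m)$, from $P_{X_2}$.
2. For each $m$, a set of $2^{\ell(I(V;S|X_2)+\delta)}$ codewords $\mathbf v(m,l)$, from $P_{V|X_2}$. Each gets an independent uniform bin index of $\ell\theta d_b$ bits.
3. For each $(m,l,w)$, a set of $2^{\ell(I(U;S|V,X_2)+\delta)}$ codewords $\mathbf u(m,l,w,j)$, from $P_{U|V,X_2}$.

*Encoding:* Encoder 2 sends $\mathbf x_2(m)$. Let $l$ be the least index for which $\mathbf v(m,l)$ is jointly typical with $\mathbf x_2(m)$ and the state $\mathbf s$ of the block. Its bin index is the description. Encoder 1 knows $l$ in advance, and Encoder 2 knows it when the block ends. Encoder 1 finds $j$ such that $\mathbf u(m,l,w,j)$ is jointly typical with these three sequences, and draws its input from $P_{X_1|S,U,V,X_2}$. A failed search returns the index 1.

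*Decoding:* Step (a): In each block, decode $m$ by joint typicality from that block's output $\mathbf y$. In the blocks without a $V$ layer, also decode $w$. This yields all shared bits, hence $W_c$ and all descriptions.

Step (b): In the other blocks, decode $l$ within its bin, and then decode $w$.

*Error Analysis:* The pair $(m,w)$ is independent of the state and codebook of its block, so we may condition on it. By the covering and conditional typicality lemmas [13], with probability tending to one the searches succeed and the chosen codewords are jointly typical with $\mathbf y$. The packing lemma excludes wrong values of $m$ and, given the true $(m,l)$, wrong values of $w$.

Wrong values of $l$ need care, because $\mathbf y$ depends on the compression codebook, as in hybrid coding [14]. Condition on a successful search and on $(\mathbf s,\mathbf x_2(m),l,\mathbf v(m,l),\mathbf y)$. A codeword $\mathbf v(m,l')$ with $l'>l$ has its original law. For $l'<l$, that law is conditioned on not being typical with $(\mathbf s,\mathbf x_2(m))$. This event has probability tending to one, since $I(V;S|X_2)\ge\theta^2d_b>0$. The conditioning therefore at most doubles any probability. For small typicality parameters, the expected number of wrong typical codewords in the bin is at most $2\cdot2^{\ell(\theta^2d_b-\theta d_b+2\delta)}$, which vanishes.

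Fix good codebooks and a good value of Encoder 1's randomness, and let $\theta\to1$. $\square$

**Proof of Converse:** Take a sequence of $B$-block codes with vanishing error probability. Let $\beta_i$ be the block that contains time $i$, and put $V_i=(W_c,S^{i-1},Y_{i+1}^n)$. Both $\beta_i$ and $X_{2,i}$ are functions of $(W_c,S^{i-1})$.

Let $K$ be uniform on $\{1,\dots,n\}$ and independent of everything else. Put $\tau_b=\Pr(\beta_K=b)$, and let $P_b$ be the conditional law, given $\beta_K=b$, of

$$(S,U,V,X_1,X_2,Y)=(S_K,W_1,(K,V_K),X_{1,K},X_{2,K},Y_K).$$

Since $S_i$ is independent of $(\beta_i,X_{2,i})$ and there is no feedback, $P_b\in\mathcal P$. If $\tau_b=0$, choose $P_b$ arbitrarily.

Because $\beta_K$ and $X_{2,K}$ are functions of $V$,

$$
\begin{aligned}
n\sum_b\tau_br_b&=\sum_i\big[H(W_1|W_c,S^i,Y_{i+1}^n)-H(W_1|W_c,S^{i-1},Y_i^n)\big]\\
&=H(W_1)-H(W_1|W_c,Y^n)\ \ge\ nR_1-o(n),
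\end{aligned}\tag{5}
$$

by Fano's inequality.

Write $P$ for probabilities under the code. Since $S_i$ is independent of $(W_c,S^{i-1})$,

$$L_i:=\log\frac{P(Y_i|V_i)\,Q_S(S_i)}{P(S_i|V_i)}=\log\frac{P(Y_i^n|W_c,S^{i-1})}{P(Y_{i+1}^n|W_c,S^i)}.\tag{6}$$

The definitions of $c$ and $d$ give

$$
\begin{aligned}
n\tau_bc_b&=\mathbb E\sum_{i:\beta_i=b}\big[L_i-\log P_b(Y_i)\big],\\
-n\tau_bd_b&=\mathbb E\sum_{i:\beta_i=b}\big[L_i-\log P_b(Y_i|X_{2,i})\big].
\end{aligned}
$$

Fix $k$, and put $t=t_{k-1}$ and $T=(W_c,t,S^t)$. For each integer $j$, the event $\{t=j\}$ is determined by $(W_c,S^j)$. Hence (6) telescopes to $\sum_{i>t}L_i=\log P(Y_{t+1}^n|T)$, and

$$n(q_{k+1}-\tau_kd_k)=\mathbb E\log\frac{P(Y_{t+1}^n|T)}{\Lambda},\qquad \Lambda=\prod_{t<i\le t_k}P_k(Y_i|X_{2,i})\prod_{i>t_k}P_{\beta_i}(Y_i).$$

The variable $T$ determines $t_k$ and the inputs $X_{2,i}$ that appear in $\Lambda$. So, for fixed $T$ and fixed later boundaries, $\Lambda$ is a probability mass function of $Y_{t+1}^n$. Bounding $\Lambda$ by its sum over the at most $(n+1)^B$ choices of later boundaries gives $\mathbb E[\Lambda/P(Y_{t+1}^n|T)]\le(n+1)^B$. By Jensen's inequality,

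$$n(q_{k+1}-\tau_kd_k)\ge-B\log(n+1).\tag{7}$$

The same argument and Fano's inequality give

$$nq_1=I(W_c;Y^n)+\mathbb E\log\frac{P(Y^n)}{\prod_iP_{\beta_i}(Y_i)}\ge nR_c-o(n).\tag{8}$$

By Proposition 1, the lengths and triples converge along a subsequence. By (5), (7) and (8), the limit is a plan that places $(R_c,R_1)$ in $\mathcal C_B$. The same compactness shows that $\mathcal C_B$ is closed. $\square$

### B. One, Two or Infinitely Many Blocks Are Needed

For $x\le\max_{\mathcal P}c$, define

$$\Phi(x)=\max\{r:\ (r,c,d)\text{ is a triple with }c\ge x\}.$$

By Proposition 1, $\Phi$ is concave and nonincreasing. Both corners $(c,r)$ and $(c+r,0)$ of (1) come from triples, so $\mathcal C$ is the set of nonnegative pairs with $R_1\le\Phi(R_c)$. For $x<0$, the function $\Phi$ continues this boundary to measures that violate $c\ge0$.

Let $C=\Phi(0)$ and $C_B$ be the largest individual rates in $\mathcal C$ and $\mathcal C_B$. Put

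$$\Delta_B=C-C_B,\qquad G=\Delta_1.$$

Thus $G$ is the gain in individual rate due to the strictly causal states. Theorem 1 gives $C_1=\max\{r:d\le0\}$. Since $(r-d,\alpha,0)$ is a triple, every measure satisfies

$$d\ge r-C_1.\tag{9}$$

Suppose $G>0$. Moving $U$ into $V$ in a maximizer of $\Phi(0)$ shows that $\Phi(C)\ge0$. So $0$ is interior to the domain of $\Phi$, and $\Phi$ has a supergradient $-\lambda$ there with $\lambda\in[0,1]$. Define

$$\psi(x)=C-\lambda x-\Phi(x),\qquad e=C-r-\lambda c.$$

The function $\psi$ is convex and nonnegative, with $\psi(0)=0$. Every measure has $e\ge\psi(c)$. A plan that attains $C_B$ satisfies

$$\Delta_B=\lambda q_1+\sum_b\tau_be_b,\tag{10}$$

and all terms on the right are nonnegative.

**Theorem 2.** If $C_B=C$ for some finite $B$, then $C_2=C$. The least number of blocks that attains $C$ is therefore $1$, $2$ or $\infty$, and each case occurs.

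**Proof:** Assume $G>0$ and $\Delta_B=0$, and delete the empty blocks of an optimal plan. By (10), $\lambda q_1=0$ and every $e_b$ is zero.

The last block has $d_B\le0$, so $\lambda c_B=C-r_B\ge G>0$. Hence $\lambda>0$, $c_B>0$ and $q_1=0$. By (3), $\alpha_1=0$, so $d_1=-c_1$. Also $c_1=-q_2/\tau_1\le0$.

Keep only $P_1$ and $P_B$, with lengths proportional to $c_B$ and $-c_1$. Condition (2) holds, with equality for the first block. The average of $c$ is zero. Since $e_1=e_B=0$, the average of $r$ is $C$.

A channel with a constant state needs one block. Theorem 6 gives channels that need infinitely many, and Example 1 gives one that needs exactly two. $\square$

### C. The Curvature of the Boundary Governs the Loss

For $G>0$ and $0\le t\le\max_{\mathcal P}c$, put

$$\omega(t)=2\Phi(0)-\Phi(t)-\Phi(-t)=\psi(t)+\psi(-t).$$

This function is nondecreasing. For $t\le C$ we have $\Phi(t)\ge C-t$ and $\Phi(-t)\ge C$, so $\omega(t)\le t$. Constants in asymptotic notation may depend on the channel.

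**Theorem 3.** Suppose $G>0$. Then for every $B\ge1$,

$$\omega(G/B)\le\Delta_B\le C/B.\tag{11}$$

Moreover:

1. For each $s>0$, $\Delta_B=O(B^{-s})$ if and only if $\omega(t)=O(t^s)$ as $t\downarrow0$.
2. If $\omega(t)>0$ for $t>0$ and $\omega(2t)=O(\omega(t))$ as $t\downarrow0$, then $\Delta_B=\Theta(\omega(1/B))$.
3. If $\omega$ vanishes near $0$, then $\Delta_B$ is at most exponentially small in $B$.

The finer upper bounds come from the following choice of plan.

**Lemma 1.** Suppose $G>0$ and $B\ge2$. Let $A,w_1,\dots,w_B>0$, and put $x_b=A(w_b-w_{b+1})/w_b$ for $b<B$. If each $x_b$ is at most $C$ and each $\Phi(x_b)$ has a maximizer with $\alpha\le A$, then

$$\Delta_B\le\frac{A(w_1+w_B)+\sum_{b<B}w_b\psi(x_b)}{\sum_{b<B}w_b}.\tag{12}$$

**Proof:** Let $(C,c,d)$ attain $\Phi(0)$. In the last block use $(0,c+C,d-C)$ if $d\le C$, and $(0,c+d,0)$ otherwise. In both cases $r_B=0$, $c_B\ge C$ and $d_B\le0$. In block $b<B$ use the given maximizer.

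Take $\tau_b=w_b/N$ for $b<B$ and $\tau_B=Aw_B/(CN)$, where $N$ normalizes the sum. Telescoping gives $Nq_k\ge Aw_k\ge N\tau_k\alpha_k$ for $k<B$, so this is a plan. Therefore

$$N\Delta_B\le\sum_{b<B}w_b\big(\lambda x_b+\psi(x_b)\big)+Aw_B.$$

Finally, $\lambda\sum_{b<B}w_bx_b=\lambda A(w_1-w_B)\le Aw_1$. $\square$

**Proof of Theorem 3:** For the upper bound in (11), take equal lengths. Use a maximizer of $\Phi(0)$ in the first $B-1$ blocks and its triple $(0,\alpha,0)$ in the last. This reproduces the rate of [5].

The lower bound is immediate if $\Delta_B\ge G/B$, because $\omega(t)\le t$. Otherwise $B\ge2$, and by (3) and (9) an optimal plan satisfies

$$\sum_{k=2}^Bq_k\ge\sum_b\tau_bd_b\ge C_B-C_1=G-\Delta_B>\frac{B-1}{B}\,G.$$

Hence $q_k>G/B$ for some $k$. Apply Jensen's inequality to the blocks $b<k$ and to the blocks $b\ge k$, each time placing the missing weight at $0$. Then (10) gives

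$$\Delta_B\ge\lambda q_1+\psi(q_1-q_k)+\psi(q_k).$$

Since $q_1\ge0$ and $\Phi$ is nonincreasing,

$$\lambda q_1+\psi(q_1-q_k)=C+\lambda q_k-\Phi(q_1-q_k)\ge\psi(-q_k).$$

Thus $\Delta_B\ge\omega(q_k)\ge\omega(G/B)$.

Next let $\bar\omega$ be positive and nondecreasing on $(0,\infty)$, with $\bar\omega(2t)\le2^s\bar\omega(t)$. Suppose $\omega\le\bar\omega$ on $(0,t_0]$, where $0<t_0\le C$. We claim that $\Delta_B=O(\bar\omega(1/B))$.

Take $A=\log|\mathcal X_2|$, which bounds every $\alpha$ and is positive by (9). Put $j_b=L+\min(b,B+1-b)$ and $w_b=j_b^{s+1}$. Then $|x_b|\le D/j_b$ for a constant $D\ge2$ that depends only on $A$ and $s$. Fix $L\ge D/t_0$. For large $B$, the doubling property gives

$$w_b\psi(x_b)\le j_b^{s+1}\,\bar\omega(D/j_b)\le j_b\,(2DB)^s\,\bar\omega(1/B).$$

It also gives $\bar\omega(1)\le(2B)^s\bar\omega(1/B)$, which covers the constant term $A(w_1+w_B)$. So the numerator of (12) is $O(B^{s+2}\bar\omega(1/B))$, while the denominator has order $B^{s+2}$. This proves the claim.

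Parts 1) and 2) follow from the claim and (11), with $\bar\omega(t)$ a multiple of $t^s$ and $\bar\omega(t)=\omega(\min(t,t_0))$, respectively. For 3), take $w_b=(1+\eta)^{\min(b,B+1-b)}$ with $\eta>0$ so small that $A\eta\le C$ and $\omega(A\eta)=0$. Every $\psi(x_b)$ in (12) then vanishes. $\square$

In the quadratic case we can identify the constant.

**Theorem 4.** Suppose that $G>0$, that $\Phi(x)=C-\lambda x-\kappa x^2/2+o(x^2)$ as $x\to0$ with $\kappa>0$, and that all maximizers of $\Phi(0)$ have the same value $\alpha_*$ of $I(X_2;Y)$. Then

$$\lim_{B\to\infty}B^2\Delta_B=2\pi^2\kappa\,\alpha_*^2.$$

**Proof:** Since $\Phi$ is nonincreasing and $\kappa>0$, we have $\lambda>0$. By (9), $\alpha_*\ge G>0$. Fix $0<\epsilon<\min(\kappa,\alpha_*)$.

*Upper bound.* Put $A=\alpha_*+\epsilon$. For $x$ near $0$ we have $\psi(x)\le(\kappa+\epsilon)x^2/2$. By compactness and the continuity of $\Phi$ at $0$, every maximizer of $\Phi(x)$ for such $x$ also has $\alpha\le A$. Take

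$$w_b=u_b^2,\qquad u_b=\sin\frac{\pi(b+L)}{B+2L+1}.$$

Then $|u_{b+1}/u_b-1|\le\pi/(2L)$. For a large fixed $L$, every $x_b$ lies in the required neighborhood of $0$, and

$$w_bx_b^2=A^2(u_b-u_{b+1})^2(1+u_{b+1}/u_b)^2\le(4+\epsilon)A^2(u_b-u_{b+1})^2.$$

As $B\to\infty$, we have $\sum(u_b-u_{b+1})^2\sim\pi^2/(2B)$, $\sum w_b\sim B/2$ and $w_1+w_B=O(B^{-2})$. Lemma 1 gives

$$\limsup B^2\Delta_B\le\tfrac12(4+\epsilon)(\kappa+\epsilon)\pi^2A^2.$$

*Lower bound.* A measure with $e=0$ has $\psi(c)=0$. It therefore has $c=0$, $r=C$ and $d=\alpha=\alpha_*$. By compactness there is $\eta>0$ such that $e\le\eta$ implies

$$\min(\alpha,d)\ge\alpha_*-\epsilon,\qquad e\ge(\kappa-\epsilon)c^2/2.$$

In an optimal plan, call block $b$ *good* if $e_b\le\eta$ and *bad* otherwise. By (10) and the upper bound, $q_1$ and the total length of the bad blocks are both $O(B^{-2})$.

Put $\zeta=B^{-3/2}$ and $y_k=\big(\sqrt{q_k+\zeta}-\sqrt{2\zeta}\big)^+$. For large $B$ we have $y_1=y_{B+1}=0$. Also

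$$|y_k-y_{k+1}|\le\frac{\tau_k|c_k|}{\sqrt{q_k+\zeta}+\sqrt{q_{k+1}+\zeta}}.$$

In a good block, (3) shows that $q_k$ and $q_{k+1}$ are at least $\tau_k(\alpha_*-\epsilon)$. Hence

$$(y_k-y_{k+1})^2\le\frac{\tau_kc_k^2}{4(\alpha_*-\epsilon)}\le\frac{\tau_ke_k}{2(\kappa-\epsilon)(\alpha_*-\epsilon)}.$$

The bad blocks together contribute at most $(\sum_{\rm bad}\tau_k|c_k|)^2/(4\zeta)=O(B^{-5/2})$. By (10),

$$\sum_{k=1}^B(y_k-y_{k+1})^2\le\frac{\Delta_B}{2(\kappa-\epsilon)(\alpha_*-\epsilon)}+O(B^{-5/2}).\tag{13}$$

On the other hand, $\sum q_k\ge\sum\tau_k\alpha_k\ge\alpha_*-\epsilon-o(1)$. Since $\sqrt{q_k}\le y_k+\sqrt{2\zeta}$ and $B\zeta\to0$, the triangle inequality in $\ell_2$ gives $\sum y_k^2\ge\alpha_*-\epsilon-o(1)$.

The discrete Wirtinger inequality [15] states that, whenever $y_1=y_{B+1}=0$,

$$\sum_{k=1}^B(y_k-y_{k+1})^2\ge4\sin^2\!\Big(\frac{\pi}{2B}\Big)\sum_ky_k^2.$$

With (13), this yields $\liminf B^2\Delta_B\ge2\pi^2(\kappa-\epsilon)(\alpha_*-\epsilon)^2$. Let $\epsilon\to0$ in both bounds. $\square$

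### D. A Common Message Makes the Loss Exponentially Small

Polynomial losses can occur only at $R_c=0$. Put

$$\Delta_B(R_c)=\Phi(R_c)-\max\{R_1:(R_c,R_1)\in\mathcal C_B\}.$$

**Theorem 5.** Let $R_c>0$, and let $(r,c,d)$ attain $\Phi(R_c)$. If $d\le0$, then $\Delta_B(R_c)=0$ for all $B$. If $d>0$, then

$$\Delta_B(R_c)\le r\rho^{B-1},\qquad \rho=\frac{d}{c+d}<1.$$

If, in addition, $c=R_c$ and this triple is the unique maximizer of $r+\lambda'c$ for some $\lambda'>0$, then $\Delta_B(R_c)^{1/B}\to\rho$.

**Proof:** If $d\le0$, one block suffices. Otherwise take $\tau_b$ proportional to $\rho^b$. Use $(r,c,d)$ for $b<B$ and $(0,\alpha,0)$ in the last block. Backward induction gives $q_k=\tau_k\alpha$, so this is a plan. Every $c_b$ is at least $c$, and the loss is $\tau_Br\le r\rho^{B-1}$.

For the last claim, take an optimal plan and put $e'_b=r+\lambda'c-r_b-\lambda'c_b\ge0$. Since $q_1\ge c$, we have $\sum\tau_be'_b\le\Delta_B(R_c)$.

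Fix $\Gamma>1/\rho$. By compactness, there is $\eta>0$ such that $e'_k\le\eta$ implies $c_k,d_k>0$ and $1+c_k/d_k\le\Gamma$. For such a block, (3) gives $q_k=q_{k+1}+\tau_kc_k\le\Gamma q_{k+1}$. The other blocks have total length at most $\Delta_B(R_c)/\eta$, and they satisfy $q_k\le q_{k+1}+\tau_k\log|\mathcal Y|$. Iterating from $q_{B+1}=0$,

$$R_c\le q_1\le\Gamma^B\,\Delta_B(R_c)\,\frac{\log|\mathcal Y|}{\eta}.$$

Take $B$-th roots, let $B\to\infty$, and then let $\Gamma\downarrow1/\rho$. $\square$

### E. The Factor $(B-1)/B$ Cannot Be Improved

Fix an integer $m\ge2$, and let $p\in[0,1/2)$ and $a\in(0,1]$. The state is uniform on $\{1,\dots,m\}$. The input $X_1$ is binary, and $X_2\in\{1,\dots,m\}$. The output is $Y=(Y',Y'')$, where

$$Y'=(X_1,\dots,X_1)\oplus Z\in\{0,1\}^m.$$

Given $S$, the bits of $Z$ are independent, $Z_S$ is Bernoulli$(p)$, and the others are fair. Thus the state says which output bit carries the signal. Independently, $Y''$ equals $X_2$ with probability $a$ and is erased otherwise.

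For $x\in[0,1]$, with $h^{-1}$ taking values in $[0,1/2]$, put

$$f(x)=\tfrac12\big[h(p*h^{-1}(x))-h(p)\big].$$

**Theorem 6.** For $m=2$, we have $C=1-h(p)-f(1-a)$, and the loss is as follows.

| | $a=1$ | $0<a<1$ |
|---|---|---|
| $p=0$ | $\Delta_B=\dfrac1{2B}$ | $\Delta_B=\dfrac{1-a}{2(a^{-B}-1)}$ |
| $0<p<\frac12$ | $\Delta_B\sim\dfrac{\gamma}{B\log B}$ | $\Delta_B\sim\dfrac{2\pi^2a^2f''(1-a)}{B^2}$ |

In the second row, $\gamma=\frac12(1-2p)\log\frac{1-p}{p}$ and $f''(1-a)>0$.

**Theorem 7.** For $p=0$, $a=1$ and any $m\ge2$, we have $C=1$ and

$$1-\frac1B\le C_B\le1-\frac1B\cdot\frac{\log m}{2+\log m}\qquad\text{for all }B\ge1.$$

Consequently, for every $B$, the infimum of $C_B/C$ over finite channels with $C>0$ equals $(B-1)/B$.

Both proofs use the following lemma. For a law $\mu$ on the states, let $g(\mu)$ be the value of $I(S;Z)$ when $S\sim\mu$. For a measure in $\mathcal P$, put $\bar V=(V,X_2)$ and

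$$x=H(S|\bar V),\qquad J=m-H(Y'|\bar V)\ge0,\qquad z=x+J.$$

**Lemma 2.** Every measure satisfies

$$
\begin{gathered}
r\le1-h(p)-J-\mathbb E\,g(P_{S|\bar V}),\\
c\le z-(1-a)\log m,\qquad \log m-z\le d\le\log m-x.
\end{gathered}\tag{14}
$$

For any $P_{V|S}$, if $U=X_1$ and $X_2$ are uniform and independent of each other and of $(S,V)$, then $J=0$ and all these bounds are equalities.

**Proof:** Given $X_2$, the output $Y''$ is independent of everything else. Hence $d=\log m-x-I(V;Y'|X_2)$, where $0\le I(V;Y'|X_2)\le J$. Also $I(\bar V;Y)\le a\log m+J$, which gives the bound on $c$.

To bound $r$, we may assume that $X_1$ is a function of $(U,\bar V,S)$. Indeed, adding to $U$ the independent randomness that generates $X_1$ does not decrease $r$. Write $X_1=\xi_S$, where $\xi\in\{0,1\}^m$ is a function of $(U,\bar V)$.

Given $(U,\bar V,S)$, the vector $\tilde Z=Y'\oplus\xi$ has the law of $Z$ given $S$. Data processing gives $I(U;\tilde Z|\bar V)\le I(U;S|\bar V)$. Therefore

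$$r=H(Y'|\bar V)-H(\tilde Z|U,\bar V)-I(U;S|\bar V)\le m-J-H(\tilde Z|\bar V).$$

Finally, $H(\tilde Z|\bar V)=m-1+h(p)+\mathbb E\,g(P_{S|\bar V})$.

For the stated choice of measure, $Y'$ is uniform and independent of $(S,V,X_2)$, and $r=m-H(Z|V)$. The equalities follow. $\square$

**Proof of Theorem 6:** For $m=2$, the outcomes $Z=00$ and $Z=11$ say nothing about $S$ and have total probability $1/2$. On the other two outcomes, $S\to Z$ is a binary symmetric channel with crossover probability $p$. Thus $g(1-u,u)=f(h(u))$.

For $p=0$, $f(x)=x/2$. For $p>0$, put $\vartheta=1-2p$ and $t=1-2h^{-1}(x)$. Then

$$f'(x)=\frac\vartheta2\cdot\frac{\operatorname{artanh}(\vartheta t)}{\operatorname{artanh}t}\in(0,\tfrac12),\qquad0<x<1.$$

The function $E(t)=t\operatorname{artanh}'(t)/\operatorname{artanh}(t)$ is strictly increasing, since it is the mean of $2j+1$ under weights proportional to $t^{2j+1}/(2j+1)$. The logarithmic derivative of $f'$ with respect to $t$ is $(E(\vartheta t)-E(t))/t<0$. As $t$ has negative derivative in $x$, we get $f''>0$ on $(0,1)$. This convexity is Mrs. Gerber's lemma [16], which is used similarly for modulo-sum relay channels in [17].

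Extend $f$ beyond $1$ with slope $1$. It remains convex, increasing and 1-Lipschitz. By Lemma 2 and Jensen's inequality,

$$r\le1-h(p)-f(x)-J\le1-h(p)-f(z).\tag{15}$$

For each $z\in[0,1]$, a binary symmetric $P_{V|S}$ attains the triple $(1-h(p)-f(z),\ z-1+a,\ 1-z)$. It follows that

$$\Phi(y)=1-h(p)-f(1-a+y),\qquad a-1\le y\le a,$$

and that $G=f(1)-f(1-a)>0$.

By (14) and (15), every plan loses at least $\sum_b\tau_bf(z_b)-f(1-a)$, where $z_b\ge0$ and

$$\hat q_k:=\sum_{b\ge k}\tau_b(z_b-1+a)\ge a\tau_k,\qquad k=1,\dots,B.\tag{16}$$

Conversely, any solution of (16) with all $z_b\in[0,1]$ gives a plan with exactly that loss.

*Case $p=0$.* Since $f(z)\ge z/2$, the loss is at least $\hat q_1/2$. By (16),

$$\hat q_{k+1}\le\hat q_k+(1-a)\tau_k\le\hat q_k/a.$$

Hence $\tau_k\le a^{-k}\hat q_1$, and $\hat q_1\ge1/\sum_{k=1}^Ba^{-k}$. Equality holds throughout when $\tau_k$ is proportional to $a^{-k}$, $z_k=0$ for $k<B$, and $z_B=1$. This proves the first row.

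*Case $p>0$, $a=1$.* Condition (16) gives $\sum\tau_bz_b\ge\max_k\tau_k\ge1/B$. By convexity, $\Delta_B\ge f(1/B)$. Since $h^{-1}(x)\sim x/\log(1/x)$ as $x\downarrow0$, we have $f(x)\sim\gamma x/\log(1/x)$, which proves the lower bound.

For the upper bound, put $M=\lceil B/\log B\rceil$ and $w_b=\min(B+1-b,M)$ for $b\le B+1$. Take $\tau_b$ proportional to $w_b$ and $z_b=(w_b-w_{b+1})/w_b$. Then (16) holds with equality, and the loss is

$$\frac{\sum_{j=1}^Mjf(1/j)}{\sum_bw_b}\sim\frac{\gamma M/\log M}{MB}\sim\frac{\gamma}{B\log B}.$$

*Case $p>0$, $a<1$.* By (14) and (15), a maximizer of $\Phi(0)$ has $z\ge1-a$ and $f(z)\le f(x)+J\le f(1-a)$. Hence $z=1-a$. Since $f'\le1/2$ on $(0,1)$, also $J=0$. Then (14) forces $c=0$ and $d=a$, so $\alpha=a$. Theorem 4 applies with $\kappa=f''(1-a)$ and $\alpha_*=a$. $\square$

**Proof of Theorem 7:** Lemma 2 gives $r\le1$, and $V=S$ attains $r=1$ with $c=0$. So $C=1$.

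Let $\mu$ be a law on the states, with largest mass $\mu_*$. Put $F=\sum_j\mu_j\chi_j$, where the $\chi_j$ are independent fair bits. Since $\Pr(Z=\mathbf z)=2^{1-m}\sum_{j:\mathbf z_j=0}\mu_j$ and $F$ is symmetric about $1/2$, we have $g(\mu)=\mathbb E\,h(F)$. The inequality $h(t)\ge4t(1-t)$ gives

$$g(\mu)\ge1-\sum_j\mu_j^2\ge1-\mu_*.$$

By the same symmetry, we may condition on the bit of a heaviest state being $1$. Then $F=(1-\xi)\mu_*+\xi$ for some $\xi\in[0,1]$ of mean $1/2$. Concavity of $h$ gives $g(\mu)\ge h(\mu_*)/2$. By Fano's inequality,

$$H(\mu)\le h(\mu_*)+(1-\mu_*)\log m\le(2+\log m)\,g(\mu).$$

Lemma 2 now yields $r\le1-z/(2+\log m)$.

For any plan, (2) and (14) give $\tau_k\log m\le\sum_{b\ge k}\tau_bz_b$. Choosing a longest block shows that $\sum_b\tau_bz_b\ge(\log m)/B$, which proves the upper bound on $C_B$. The bound $C_B\ge(1-1/B)C$ holds for every channel, by (11) if $G>0$ and trivially if $G=0$. Letting $m\to\infty$ proves the last claim. $\square$

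*Remark 2.* If Encoder 1 does not know the states and $R_c=0$, these channels are ordinary relay channels whose relay observes $S$. Compress-and-forward [7] still attains $C$, with the measures of Lemma 2. The lower bounds on the loss in Theorems 6 and 7 therefore also hold for every $B$-block relaying scheme on those channels.

It remains to give the channel promised in Theorem 2.

**Example 1.** Take $S$, $X_1$ and $Y'$ as above, with $m=2$ and $p=0$. Let $X_2\in\{\star\}\cup\{0,1\}^2$. The entire output is $Y=Y'$ if $X_2=\star$, and $Y=X_2$ otherwise.

The quantities $r$ and $d$ are averages over $x_2$ of their conditional versions. Also, $c$ is at most the average of

$$\bar c=2-H(Y|V,x_2)-I(V;S|x_2).$$

Given $X_2=\star$, Lemma 2 gives $r\le1-J-x/2$ and $d\ge1-x-J$, while $\bar c=x+J-1$. Given any other input, $r\le0$, $d\ge0$ and $\bar c\le2$. In both cases $r+\bar c/3\le2/3$ and $r-d\le1/2$. Hence $C\le2/3$ and $C_1\le1/2$.

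The choice $X_2=\star$, $V=S$, with $U=X_1$ uniform and independent of $S$, gives the triple $(1,-1,1)$. A uniform $X_2$ on $\{0,1\}^2$ with constant $U$ and $V$ gives $(0,2,0)$. With lengths $2/3$ and $1/3$, these form a plan of rate $2/3$. Thus $C_1<C_2=C$, which completes the proof of Theorem 2. $\square$

## References

[1] A. Lapidoth and Y. Steinberg, "The multiple access channel with causal and strictly causal side information at the encoders," in *Proc. Int. Zurich Seminar on Communications*, 2010, pp. 13–16.

[2] M. Li, O. Simeone, and A. Yener, "Multiple access channels with states causally known at transmitters," arXiv:1011.6639.

[3] S. H. Lim, Y.-H. Kim, A. El Gamal, and S.-Y. Chung, "Noisy network coding," *IEEE Trans. Inf. Theory*, vol. 57, pp. 3132–3152, 2011.

[4] A. Somekh-Baruch, S. Shamai (Shitz), and S. Verdú, "Cooperative multiple-access encoding with states available at one transmitter," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

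[5] A. Zaidi, P. Piantanida, and S. Shamai (Shitz), "Wyner-Ziv type versus noisy network coding for a state-dependent MAC," arXiv:1202.1209.

[6] A. Zaidi, P. Piantanida, and S. Shamai (Shitz), "Capacity region of multiple access channel with states known noncausally at one encoder and only strictly causally at the other encoder," arXiv:1201.3278.

[7] T. M. Cover and A. El Gamal, "Capacity theorems for the relay channel," *IEEE Trans. Inf. Theory*, vol. 25, pp. 572–584, 1979.

[8] G. Kramer and J. Hou, "Short-message quantize-forward network coding," arXiv:1102.4930.

[9] X. Wu and L.-L. Xie, "On the optimal compressions in the compress-and-forward relay schemes," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[10] P. Zhong, A. Abu Al Haija, and M. Vu, "On compress-forward without Wyner-Ziv binning for relay networks," arXiv:1111.2837.

[11] N. Ma and P. Ishwar, "The infinite-message limit of two-terminal interactive source coding," arXiv:0908.3512.

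[12] M. Braverman, A. Garg, D. Pankratov, and O. Weinstein, "From information to exact communication," in *Proc. ACM Symp. Theory of Computing*, 2013.

[13] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge University Press, 2011.

[14] P. Minero, S. H. Lim, and Y.-H. Kim, "A unified approach to hybrid coding," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

[15] K. Fan, O. Taussky, and J. Todd, "Discrete analogs of inequalities of Wirtinger," *Monatsh. Math.*, vol. 59, pp. 73–90, 1955.

[16] A. D. Wyner and J. Ziv, "A theorem on the entropy of certain binary sequences and applications: Part I," *IEEE Trans. Inf. Theory*, vol. 19, pp. 769–772, 1973.

[17] M. Aleksic, P. Razaghi, and W. Yu, "Capacity of a class of modulo-sum relay channels," *IEEE Trans. Inf. Theory*, vol. 55, 2009.
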